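# The Logarithm in One-Pass Exp-Concave Optimization: Matching Lower and Upper Bounds under Small Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high-probability excess risk of one-pass gradient methods for Lipschitz exp-concave losses on a bounded domain in $\mathbb R^d$, when the $T$ losses are independent and their excess risk functions agree up to a factor $1+\eta$. The $O(d\log T/T)$ bound of Mahdavi, Zhang and Jin for the stochastic online Newton step survives such drift. We show that for every fixed $\eta\in(0,1]$ the minimax rate is
$$\Theta\Big(\frac dT\log\min\{d,\,T/d^2\}\Big),$$
provided the minimum exceeds a constant depending on $\eta$. Thus the logarithm stops growing once $T$ reaches $d^3$, but no one-pass gradient method can remove it. The upper bound combines ellipsoidal rounding with exponential weights. The lower bound hides a random path inside nonsmooth losses. It is proportional to $\eta$ and does not cover identically distributed data.

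**Keywords:** exp-concave losses, oracle complexity, distribution drift, minimax rates

## 1. Introduction

We consider the problem
$$\min_{w\in\mathcal W}\ \mathcal L(w)=\frac1T\sum_{t=1}^T\mathcal L_t(w),\qquad \mathcal L_t(w)=\mathbb E[\ell_t(w)],$$
where $\mathcal W\subset\mathbb R^d$ is a convex body and $\ell_1,\dots,\ell_T$ are independent random losses. A method queries the losses in the order of their arrival and returns a point $\widehat w$. Its error is the excess risk $\Delta(\widehat w)=\mathcal L(\widehat w)-\min_{\mathcal W}\mathcal L$.

For i.i.d. Lipschitz exp-concave losses, Mahdavi et al. (2015) proved that the averaged online Newton step (ONS) of Hazan et al. (2007) has excess risk $O(d\log T/T)$ with high probability. They gave an $\Omega(d/T)$ lower bound in a fixed-design model (see also Shamir, 2015), and asked whether the logarithm can be removed.

It has since been removed for batch methods under additional assumptions. These include smoothness (Koren and Levy, 2015), a generalized linear form (Gonen and Shalev-Shwartz, 2018), and a local norm condition (Puchkin and Zhivotovskiy, 2023). Mehta (2017) boosted the in-expectation bounds to high probability, and suggested that online-to-batch arguments are unlikely to remove the logarithm. Faster versions of ONS still carry it (Mhammedi and Gatmiry, 2023; Wang et al., 2025). Regret lower bounds of order $d\log T$ (Ordentlich and Cover, 1998) do not settle the matter, because they do not constrain the final output.

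The analysis of ONS makes little use of identical distributions, as Wintenberger (2021) made explicit. In particular, its excess risk bound holds when the $\mathcal L_t$ share a minimizer and their excess risks agree within a constant factor. This covers data arriving in blocks from similar sources. It is a mild case of the heterogeneity studied by Eichner et al. (2019) and Sachs et al. (2022). We ask how far the bound can be improved by methods that keep this tolerance.

We answer the question up to constants. For excess risks that agree within a factor $1+\eta$, and for $\min\{d,T/d^2\}$ large in terms of $\eta$, we prove the lower bound
$$\Omega\Big(\eta\,\frac dT\log\min\{d,T/d^2\}\Big)$$
for all one-pass gradient methods. For fixed $\eta>0$, ONS is therefore minimax optimal, logarithm included, in high dimension when $d^{2+c}\le T\le d^{C}$. For longer horizons we give a method with excess risk $O(d\log d/T)$, which matches the lower bound. To our knowledge, no lower bound of larger order than $d/T$ was known in this model.

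**Organization** Section 2 describes the model and the algorithm, and states the results. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 lists open questions. Two short calculations are deferred to the appendix.

## 2. The Algorithm and Main Results

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The letters $c,C$ denote positive absolute constants. Throughout, $d\ge2$ and
$$\Lambda=\min\{d,\ T/d^2\},\qquad \Delta_t(w)=\mathcal L_t(w)-\min_{\mathcal W}\mathcal L_t .$$

### 2.1. Definitions and Assumptions

The first three assumptions are those of Mahdavi et al. (2015), with normalized constants and with subgradients allowed.

(I) **Exp-concavity** Every realization of $e^{-\ell_t}$ is concave on $\mathcal W$.

(II) **Boundedness** The diameter of $\mathcal W$ is at most $2$.

(III) **Lipschitzness** Every realization of $\ell_t$ is $1$-Lipschitz on $\mathcal W$. We write $\nabla\ell_t(w)$ for a subgradient of norm at most $1$.

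(IV) **Drift at most $\eta$** The losses are independent, and $\Delta_s(w)\le(1+\eta)\Delta_t(w)$ for all $s,t$ and all $w\in\mathcal W$.

We always take $\eta\le1$. By (IV) the risks have a common minimizer $w_*$. Hence $\Delta=\frac1T\sum_t\Delta_t$ and
$$\Delta/2\le\Delta_t\le2\Delta. \tag{1}$$

Our upper bound uses one subgradient per loss. The lower bound applies to a much larger class of methods.

**Definition 1** *A one-pass local method is a possibly randomized algorithm that, in round $t$, queries $\ell_t$ adaptively at up to $\exp(d^{1/3})$ points of $\mathcal W$. Each query returns the value and the subdifferential of $\ell_t$ at that point. The method may store and compute anything, but cannot query $\ell_t$ after round $t$. After round $T$ it returns a point of $\mathcal W$.*

We use the following form of Lemma 3 of Hazan et al. (2007).

**Lemma 1** *Under (I)–(III), let $x,u\in\mathcal W$ and $r=\langle\nabla\ell_t(x),x-u\rangle$. Then $\ell_t(x)-\ell_t(u)\le r-r^2/32$.*

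Indeed, concavity gives $e^{-\ell_t(u)}\le e^{-\ell_t(x)}(1+r)$, and $\log(1+r)\le r-r^2/32$ on $(-1,2]$.

### 2.2. Rounding Followed by Exponential Weights

The algorithm first finds an ellipsoid containing $w_*$ in which nearly optimal points occupy a $d^{-O(d)}$ fraction of the volume. It then runs exponential weights on that ellipsoid. The first phase is a noisy version of the shallow-cut ellipsoid method (Nemirovski and Yudin, 1983; Grötschel et al., 1988), whose basic step is as follows.

**Lemma 2** *Let $E=o+A\mathbb B$ be an ellipsoid and let $g\ne0$. The set $\{u\in E:\langle g,u-o\rangle\le\|A^\top g\|/(2d)\}$ lies in an ellipsoid of volume at most $e^{-1/(32d)}\operatorname{vol}E$.*

**Proof** See Appendix A.1. ■

To *cut along $g$* is to replace $E$ by this smaller ellipsoid. The *probes* of $E$ are the $2d$ points $o\pm A_i/(4d)$, where $A_i$ is the $i$th column of $A$. Their convex hull $S(E)$ contains $o+A\mathbb B/(4d^{3/2})$, so
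$$\operatorname{vol}S(E)\ge(4d^2)^{-d}\operatorname{vol}E. \tag{2}$$

Given a confidence parameter $\delta$, set
$$J=\lceil32d^2\log(544d^3)\rceil,\quad N=2d(J+1),\quad L=2+\log(3dN/\delta),\quad H=130N(L+1).$$
Let $K$ be the largest positive integer with $H2^K\le T/2$, or $K=0$ if there is none. In both cases $2^{-K}\le4H/T$. Let $\tau_k=\lceil64(L+K-k)2^k\rceil$. When $\ell_t$ is queried at $x_t$, write
$$r_t(u)=\langle\nabla\ell_t(x_t),x_t-u\rangle,\qquad \phi_t(u)=r_t(u)-r_t(u)^2/64 .$$
Up to sign and scale, $\phi_t$ is the surrogate loss of van Erven and Koolen (2016).

**Algorithm 1**

1. Let $E$ be the ellipsoid of least volume containing $\mathcal W$.
2. For each level $k=1,\dots,K$, sweep through the probes $x$ of $E=o+A\mathbb B$.
   - If $x\notin\mathcal W$, cut along some $g\neq0$ with $\langle g,u-x\rangle\le0$ for all $u\in\mathcal W$.
   - Otherwise, let $g$ be the average subgradient at $x$ of the next $\tau_k$ losses. Cut along $g$ if $\|A^\top g\|\ge8d\,2^{-k}$.
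   - After a cut, start a new sweep. The level ends with the first sweep that makes no cut. If a level makes more than $J$ cuts, stop and return any point of $\mathcal W$.
3. Let $\mu$ be uniform on $E\cap\mathcal W$. For the next $\lceil T/2\rceil$ rounds, query the mean $x_t$ of the distribution proportional to $\exp\big(\sum_s\phi_s/64\big)\,d\mu$, where $s$ runs over the earlier rounds of this step.
4. Return the average of the points queried in step 3.

**Theorem 1** *Assume (I)–(IV) and let $\delta\in(0,1/2]$. Use averaged ONS if $T\le d^3$, and Algorithm 1 otherwise. With probability at least $1-\delta$,*
$$\Delta(\widehat w)\le C\,\frac{d\log(2+\Lambda)+\log(1/\delta)}{T}.$$

Our main result is the matching lower bound.

**Theorem 2** *Let $\eta\in(0,1]$, $\Lambda\ge(C/\eta)^{100}$ and $\mathcal W=\mathbb B$. For every one-pass local method there are loss distributions satisfying (I)–(IV) such that, with probability at least $1-e^{-\sqrt d/2}$,*
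$$\Delta(\widehat w)\ge c\,\eta\,\frac{d\log\Lambda}{T}.$$

We make three comments. First, the distributions are fixed before the run, and the drift may tend to zero. For instance, $\eta=(\log d)^{-1/2}$ and $T\ge d^3$ force excess risk $\Omega(d\sqrt{\log d}/T)$ for large $d$.

Second, drift has no such effect on strongly convex losses. The telescoping argument of Lacoste-Julien et al. (2012) needs only a common minimizer, and together with (1) it still gives expected excess risk $O(1/T)$.

Third, Theorem 1 gives the rate $O(1/T)$ for fixed $d$. The logarithm in Theorem 2 is therefore a high-dimensional effect, unlike the one in regret lower bounds.

## 3. Analysis of the Upper Bound

Both algorithms are analyzed with one concentration inequality. It is a variant of the martingale bounds of Mahdavi et al. (2015) and Wintenberger (2021).

**Lemma 3** *Condition on the history before a block $I$ of consecutive rounds, and fix $u\in\mathcal W$ and $z>0$. Suppose each $x_t$ is chosen before $\ell_t$ is seen. With probability at least $1-e^{-z}$,*
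$$\sum_{t\in I}\big(\Delta_t(x_t)-\Delta_t(u)\big)\le\sum_{t\in I}\phi_t(u)+64z .$$

**Proof** See Appendix A.2. ■

The next lemma describes the outcome of the rounding phase. Let $E_k$ be the ellipsoid at the end of level $k$, and $E_0$ the initial one.

**Lemma 4** *Step 2 uses at most $T/2$ losses. With probability at least $1-\delta/2$ it does not stop early and, for all $0\le k\le K$,*
$$w_*\in E_k,\qquad S(E_k)\subseteq\mathcal W,\qquad \Delta\le34d\,2^{-k}\ \text{ on }S(E_k). \tag{3}$$

**Proof** A level uses at most $N$ batches. For $K\geq1$ the number of losses used is thus at most
$$65N\sum_{k=1}^K(L+K-k)2^k\le H2^K\le T/2.$$
For $k=0$, (3) follows from John's theorem and $\Delta\le2$.

Assume (3) for $k-1$. Put $\xi=2^{-k}$ and
$$U=w_*+\frac{S(E_{k-1})-w_*}{136d}.$$
Then $U\subseteq E_{k-1}\cap\mathcal W$, and $\Delta\le\xi/2$ on $U$ by convexity. Call $w_*$ and the $2d$ vertices of $U$ *protected*.

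Apply Lemma 3 with $z=L+K-k$ to each batch of the level and each protected point $u$. Using (1) and $\phi_t\le r_t$, we find that the probe $x$ and average subgradient $g$ of every batch satisfy
$$\Delta(x)/2-2\Delta(u)\le\langle g,x-u\rangle+\xi. \tag{4}$$
The failure probability is at most $3dNe^{-z}=\delta e^{-2-(K-k)}$. Its sum over $k$ is less than $\delta/2$.

By (4), $\langle g,u-x\rangle\le2\xi$ for protected $u$. Hence every cut, of either kind, has $\langle g,u-x\rangle\le\|A^\top g\|/(4d)$. Also $\langle g,x-o\rangle\le\|A^\top g\|/(4d)$ because $x$ is a probe. By Lemma 2, every cut therefore keeps the protected points, and with them all of $U$.

By (2), $\operatorname{vol}U\ge(544d^3)^{-d}\operatorname{vol}E_{k-1}$. So the level makes at most $J$ cuts.

In the last sweep every probe $x$ lies in $\mathcal W$ and has $\|A^\top g\|<8d\xi$. As $x,w_*\in E_k$, we get $\langle g,x-w_*\rangle\le16d\xi$. Now (4) with $u=w_*$ gives $\Delta(x)\le34d\xi$, and convexity completes the induction. ■

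### 3.1. Proof of Theorem 1

Suppose first that $T\le d^3$. Run Algorithm 1 of Mahdavi et al. (2015) with $\beta=1/16$ and $\lambda=d$. Their inequality (6) and their Lemma 3 are deterministic, and together they give
$$\sum_{t=1}^T\Big(r_t(w_*)-\frac{r_t(w_*)^2}{96}\Big)\le\frac d{24}+24d\log\Big(1+\frac T{d^2}\Big).$$
The left side is at least $\sum_t\phi_t(w_*)$. The claim follows from our Lemma 3, (1) and Jensen's inequality.

For $T>d^3$, condition on the event of Lemma 4 and put $U=w_*+(S(E_K)-w_*)/(136dH)$. Then $U\subseteq E_K\cap\mathcal W$ and $\Delta\le1/T$ on $U$. By (2), $\mu(U)\ge(544d^3H)^{-d}$.

Let $\Psi=\sum_t\phi_t$, where sums now run over the rounds of step 3. The affine function $r_t$ has mean zero under the distribution that defines $x_t$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, induction gives
$$\int e^{\Psi/64}\,d\mu\le1.$$

Apply Lemma 3 at the vertices of $U$. Since $\Psi$ is concave, with probability at least $1-\delta/2$ we have
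$$\Psi\ge\sum_t\Delta_t(x_t)-2-64\log(4d/\delta)\quad\text{on all of }U.$$
Combining the last two displays,
$$\sum_t\Delta_t(x_t)\le64d\log(544d^3H)+2+64\log(4d/\delta).$$
Because $d\log(L+1)\le d\log d+L+1$, the right side is $O(d\log d+\log(1/\delta))$. We conclude by (1) and Jensen's inequality. ■

## 4. A Lower Bound for One-Pass Local Methods

The minimizer in our construction is the endpoint of a random path with $n$ orthogonal steps. In stage $j$ the losses reveal a $q$-dimensional subspace containing step $j$, and give noisy information about the step itself. The stage ends before this information suffices to find the step. Because the steps shrink, the subspaces need not be mutually orthogonal, and their total dimension $nq$ can be of order $d\log\Lambda$.

The difficulty is Assumption (IV). All stages must have nearly the same risk, so the losses of the first stage must already encode the entire path. We arrange that the unexplored part of the path affects a loss only at points that the method cannot find.

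Hiding random directions in a maximum goes back to Nemirovski (1994). The functions $N_j$ below play the role of the wall function of Bubeck et al. (2019). Making informative rounds rare is also a known device (see Arjevani et al., 2019).

### 4.1. The Construction

The symbols introduced here are local to this section. Set
$$\nu=\frac\eta{18},\quad M=\lfloor\Lambda^{1/100}\rfloor,\quad m=M^{20},\quad\kappa=M^8,\quad n=\lfloor m\log M\rfloor,\quad q=\Big\lfloor\frac d{8m}\Big\rfloor,$$
$$\epsilon=\frac1{dm},\qquad p=\frac{\nu qn}{10^5\,\epsilon T},\qquad\rho_j=\frac{e^{-j/m}}{\sqrt m}.$$
By the hypothesis of Theorem 2, $M\ge1/\nu$, and $M$ exceeds any absolute constant that we need. We record
$$\rho_n\ge\frac1{M\sqrt m},\qquad\sum_{i>j}\rho_i^2\le\frac{m\rho_j^2}2,\qquad pT\le d^2M^{21}\le\min\{T,d^3\}. \tag{5}$$

**The path.** For $j=1,\dots,n$, draw a uniformly random $q$-dimensional subspace $V_j$ orthogonal to $e_1,\dots,e_{j-1}$. Then draw a uniformly random unit vector $e_j\in V_j$. Let $P_j$ be the orthogonal projection onto $V_j$. Put
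$$z_j=\sum_{i\le j}\rho_ie_i,\qquad z_0=0,\qquad\theta=z_n.$$
By (5) with $j=0$, $\|\theta\|^2\le1/2$. Let $\mathcal F_j$ denote the data $(V_1,e_1,\dots,V_{j-1},e_{j-1},V_j)$. Call the path *good* if
$$\|P_j(\theta-z_j)\|\le\|\theta-z_j\|/\sqrt m\quad\text{for all }j .$$

**The risks.** Define the following convex functions on $\mathbb R^d$:
$$s_j(x)=\frac{\langle e_j,x\rangle}{\rho_j},\qquad y_j(x)=\frac{\|P_jx\|}{\rho_j},\qquad Q_j(x)=\|x\|^2+y_j(x)^2,\qquad Y_j=\max_{i\le j}Q_i,$$
$$b_j=y_j-6s_j+(1-\nu)\max\{0,b_1,\dots,b_{j-1}\}.$$
Next consider the polyhedra
$$\mathcal A_j^0=\{v:\langle v,z_i\rangle\le1\ \text{ for }i<j\},\qquad\mathcal A_j=\{v\in\mathcal A^0_j:\langle v,z_k\rangle\le1+\nu\ \text{ for }j\le k\le n\}.$$
Let
$$N_j(x)=\max_{v\in\mathcal A_j}\Big\{\langle v,x\rangle-\frac{\|v\|^2}{4\kappa}\Big\},$$
and define $N_j^0$ in the same way from $\mathcal A_j^0$. In each case the maximizer is the projection of $2\kappa x$ onto the polyhedron, and it equals the gradient at $x$. Since $0\in\mathcal A_k\subseteq(1+\nu)\mathcal A_j$,
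$$0\le N_k\le(1+\nu)N_j\quad\text{for all }j,k. \tag{6}$$
Finally, put
$$R_j=1+N_j+Y_j+b_j+\nu Q_j,$$
$$\Phi(x)=\max_{k\le n}\ \max\Big\{(1-9\nu)R_k(x),\ \tfrac18Q_k(x-\theta)\Big\},$$
$$f_j(x)=\max\big\{R_j(x),\ \Phi(x)+\nu Q_j(x-\theta)\big\}.$$

**The losses.** Let $T_1=\lceil T/(n-1)\rceil\le2T/n$. Round $t$ belongs to stage $j=\lceil t/T_1\rceil\le n-1$. Set
$$\sigma_j=\frac{\sqrt{\epsilon\nu q}}{2\rho_j}\le\frac18,\qquad h=12\sqrt{\frac{\epsilon q}\nu}\le1,\qquad\psi_j=f_j+6s_j-\nu y_j^2 .$$
Given the path, draw independently a Bernoulli$(p)$ variable $\chi_t$ and a unit vector $u_t\in V_j$. The law of $u_t$ has density $1-h\langle e_j,u\rangle$ with respect to the uniform law on the unit sphere of $V_j$. The loss is
$$\ell_t(x)=\chi_t\Big[\sigma_j\langle u_t,x\rangle+4\sigma_j^2\langle u_t,x\rangle^2+\epsilon\,\psi_j(x)\Big]. \tag{7}$$

**Lemma 5** *For a good path, the losses (7) satisfy (I)–(IV) on $\mathbb B$, and $\Delta\ge p\epsilon\,\Phi$.*

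**Proof** We first check (I) and (III). The function $\varphi(a)=a+4a^2$ has $0\le\varphi'\le2$ and $\varphi''\ge2(\varphi')^2$ on $[-1/8,1/8]$. So $x\mapsto\varphi(\sigma_j\langle u_t,x\rangle)$ is $2$-exp-concave and $\frac14$-Lipschitz on $\mathbb B$.

On $2\mathbb B$, the functions $Q_k$ and $Q_k(\cdot-\theta)$ are $O(M^{22})$-Lipschitz. The function $N_k$ is $4\kappa$-Lipschitz there, and by induction $b_k$ is $7/(\nu\rho_n)$-Lipschitz. Hence $\psi_j$ is $M^{23}$-Lipschitz on $2\mathbb B$.

Since $Q_j(\cdot-\theta)-Q_j$ is affine, $f_j-\nu Q_j$ is convex. Thus $\psi_j$ is $2\nu$-strongly convex. A $\mu$-strongly convex, $G$-Lipschitz function is $\mu/G^2$-exp-concave. As $\epsilon\le M^{-120}$, the function $\epsilon\psi_j$ is $2$-exp-concave and $\frac12$-Lipschitz.

The sum of two $2$-exp-concave functions is $1$-exp-concave, because the geometric mean of two positive concave functions is concave. This proves (I) and (III), and (II) is clear.

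Next we compute the risk. We have $\mathbb Eu_t=-he_j/q$ and $\mathbb Eu_tu_t^\top=P_j/q$. The first two terms in the bracket of (7) therefore have mean $\epsilon(-6s_j+\nu y_j^2)$. Hence $\mathcal L_t=p\epsilon f_j$.

Now $P_k\theta=\rho_ke_k+P_k(\theta-z_k)$, and the two summands are orthogonal. For a good path, (5) gives $y_k(\theta)^2\le3/2$, so
$$Q_k(\theta)\le2. \tag{8}$$
Since $s_k(\theta)=1$, induction gives $b_k(\theta)=y_k(\theta)-6\le-4.7$. Also $N_k(\theta)\le1+\nu$, because $\theta=z_n$. Thus $R_k(\theta)\le-0.7+3\nu<0$, and $f_j(\theta)=\Phi(\theta)=0$.

By the definition of $\Phi$,
$$0\le\Phi\le f_j\le\max\Big\{\frac1{1-9\nu},\,1+8\nu\Big\}\Phi\le(1+\eta)\Phi .$$
So $\Delta_t=p\epsilon f_j$, which gives (IV) and the last claim. ■

### 4.2. Regular Points Reveal Nothing about the Future

Fix a stage $j\le n$. Write $x^\perp$ for the component of $x$ orthogonal to $e_1,\dots,e_{j-1}$. Call $x\in\mathbb B$ *$j$-regular* if

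- (R1) $6\langle e_j,x\rangle\le\|P_jx\|$;
- (R2) $\|P_kx\|\le\|x^\perp\|/\sqrt m$ for all $k>j$;
- (R3) $\langle e_k,x\rangle\le1/n$ for all $k>j$.

The function
$$\psi_j^0=1+N_j^0+Y_j+y_j+(1-\nu)\max\{0,b_1,\dots,b_{j-1}\}+\nu\|\cdot\|^2$$
is determined by $\mathcal F_j$. In particular, it does not involve $e_j$ or any later step.

**Lemma 6** *If the path is good and $x$ is $j$-regular, then $\psi_j=\psi_j^0$ in a neighborhood of $x$, and $\Phi(x)\ge1/2$.*

**Proof** *Step 1: the future constraints are inactive.* Let $v$ be the projection of $2\kappa x$ onto $\mathcal A_j^0$. The constraints of $\mathcal A_j^0$ involve only the span of $e_1,\dots,e_{j-1}$, so $v^\perp=2\kappa x^\perp$. For $k\ge j$, (R3) gives
$$\langle v,z_k\rangle=\langle v,z_{j-1}\rangle+2\kappa\sum_{i=j}^k\rho_i\langle e_i,x\rangle\le1+\frac{4\kappa}{\sqrt m}<1+\nu .$$
Projections are continuous, so $N_j=N_j^0$ near $x$. Using the feasible point $2\kappa x^\perp\in\mathcal A_j^0$, we also obtain $N_j(x)\ge\kappa\|x^\perp\|^2$.

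*Step 2: no $R_k$ is much larger than $R_j$.* In this step all functions are evaluated at $x$. By (R1),
$$b_j\ge(1-\nu)\max\{0,b_1,\dots,b_{j-1}\}. \tag{9}$$
So every term of $R_j$ is nonnegative and $R_j\ge1$. In particular $\Phi\ge1-9\nu\ge1/2$.

For $k>j$, (R2), (5) and Step 1 give $y_k\le M\|x^\perp\|\le M^{-3}\sqrt{N_j}$. Since $\|x\|^2\le Y_j$, it follows that for all $k\le n$,
$$Q_k\le Y_k\le Y_j+\nu N_j\le R_j-1. \tag{10}$$
As $|s_k|\le y_k$, for $k>j$ we also have
$$y_k-6s_k\le7M^{-3}\sqrt{N_j}\le\nu^2(1+N_j)\le\nu^2R_j .$$

We claim that for all $k\le n$,
$$b_k\le\frac{b_j}{1-\nu}+\nu R_j. \tag{11}$$
For $k\le j$ this follows from (9). For $k>j$, induction gives
$$b_k\le\nu^2R_j+b_j+(1-\nu)\nu R_j=b_j+\nu R_j.$$
Combining (6), (10) and (11),
$$R_k\le1+(1+2\nu)N_j+Y_j+(1+2\nu)b_j+2\nu R_j\le(1+4\nu)R_j .$$

*Step 3: the second branch of $f_j$ is inactive.* By (8) and (10),
$$Q_k(x-\theta)\le2Q_k(x)+2Q_k(\theta)\le4R_j(x).$$
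With Step 2 this gives
$$\Phi(x)\le\max\{(1-9\nu)(1+4\nu),\,1/2\}\,R_j(x)\le(1-5\nu)R_j(x).$$
Therefore $\Phi(x)+\nu Q_j(x-\theta)\le(1-\nu)R_j(x)<R_j(x)$, and $f_j=R_j$ near $x$. Substituting this and $N_j=N_j^0$ in the definition of $\psi_j$ gives $\psi_j^0$. ■

### 4.3. The Queries Are Regular

Consider the *ideal run*, in which the method is applied to the losses (7) with $\psi_j^0$ in place of $\psi_j$. It uses the same path, the same $(\chi_t,u_t)$ and the same internal randomness as the real run. We regard the output as one more query, made in stage $n$.

We need two standard estimates. Let $v\in\mathbb R^{d'}$ be fixed. Let $e$ be a uniformly random unit vector, and $P$ the projection onto a uniformly random $q$-dimensional subspace. For $a\geq0$,
$$\Pr\big(\langle e,v\rangle>a\|v\|\big)\le e^{-d'a^2/2},\qquad\Pr\Big(\|Pv\|^2>\frac{4q}{d'}\|v\|^2\Big)\le e^{-q/2}. \tag{12}$$
See Ball (1997, Lemma 2.2) and Dasgupta and Gupta (2003, Lemma 2.2). The second estimate also holds when $P$ is fixed of rank at most $q$ and the direction of $v$ is uniform. When $d'\ge d/2$ we have $4q/d'\le1/m$.

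**Lemma 7** *With probability at least $1-e^{-\sqrt d/2}$, the following all hold:*

- *the path is good;*
- *every query of the ideal run in a round with $\chi_t=1$ is regular for its stage;*
- *the output of the ideal run is $n$-regular.*

**Proof** Given $(V_i,e_i)_{i\le j}$ with $j<n$, the direction of $\theta-z_j$ is uniform in the orthogonal complement of $e_1,\dots,e_j$. On that space $P_j$ is a projection of rank $q-1$. By (12), the path fails to be good with probability at most $ne^{-q/2}$.

Fix a round $t$ of stage $j$ and the index of a query $x$ in that round. Condition on $\chi_t=1$.

For $k>j$, the pair $(V_k,e_k)$ is independent of $x$ given $(V_i,e_i)_{i<k}$. The component of $x$ orthogonal to $e_1,\dots,e_{k-1}$ has norm at most $\|x^\perp\|\le1$. By (12), conditions (R2) and (R3) fail with total probability at most $ne^{-q/2}+ne^{-d/(4n^2)}$.

For (R1), condition also on $\mathcal F_j$, the internal randomness, and the variables $(\chi_s,u_s)$ of earlier stages. Then $e_j$ is uniform on the unit sphere of $V_j$. The query $x$ is a function of the vectors $\chi_su_s$ from the rounds $s\le t$ of stage $j$.

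Let $\mathbb Q$ be the law under which these $u_s$ are instead uniform on that sphere, independently of $e_j$. Under $\mathbb Q$ the query is independent of $e_j$. By (12), (R1) then fails with probability at most $e^{-q/72}$.

The true joint law of $e_j$ and the vectors $\chi_su_s$ has density $Z=\prod_s(1-h\chi_s\langle e_j,u_s\rangle)$ with respect to $\mathbb Q$. Since $pT_1h^2/q\le288q/10^5$,
$$\mathbb E_{\mathbb Q}Z^2\le\Big(1+\frac{h^2}q\Big)\Big(1+\frac{ph^2}q\Big)^{T_1}\le2e^{q/144}.$$
By the Cauchy–Schwarz inequality, (R1) fails with true probability at most $\sqrt2\,e^{-q/288}$. For the output, (R2) and (R3) are vacuous, and the same argument applies with $Z=1$.

We have $q\ge d^{0.8}/16$ and $n\le d^{0.21}$. So for large $d$, the failure probability for the path, for the output, and for each single query is at most $e^{-\sqrt d}$. Each round has $\chi_t=1$ with probability $p$, and $pT\le d^3$. The total failure probability is therefore at most
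$$\big(d^3e^{d^{1/3}}+2\big)e^{-\sqrt d}\le e^{-\sqrt d/2}.\qquad■$$

### 4.4. Proof of Theorem 2

On the event of Lemma 7 the real and ideal runs coincide, by induction over the queries. If $\chi_t=0$, both losses are zero. If $\chi_t=1$, the query is regular, and by Lemma 6 the two losses agree in a neighborhood of it.

The real output is thus $n$-regular. Lemmas 5 and 6 give
$$\Delta(\widehat w)\ge\frac{p\epsilon}2=\frac{\nu qn}{2\cdot10^5\,T}\ge c\,\eta\,\frac{d\log\Lambda}T,$$
where we used $qn\ge d\log M/32$ and $\log M\ge(\log\Lambda)/200$.

By averaging, there is a good path for which this happens with conditional probability at least $1-e^{-\sqrt d/2}$. For that fixed path the losses are independent and satisfy (I)–(IV). ■

## 5. Conclusions and Future Work

For fixed drift $\eta\in(0,1]$, constant confidence and large $\Lambda$, the minimax excess risk of one-pass gradient methods on Lipschitz exp-concave losses is $\Theta(d\log\Lambda/T)$. Among methods that tolerate such drift, the factor $\log T$ of Mahdavi et al. (2015) can be lowered to $\log\min\{d,T/d^2\}$ and no further.

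Our lower bound does not apply when $\eta=0$, or to methods that revisit old losses or read their full descriptions. We have not optimized its constants, and we do not know whether its linear dependence on $\eta$ is sharp. It would also be interesting to decide whether the logarithm persists for smooth losses, and whether Theorem 1 can be attained at the per-round cost of ONS.

## Appendix A. Deferred Proofs for the Upper Bound

### A.1. Proof of Lemma 2

After an affine change of coordinates, the set is $\{u\in\mathbb B:u_1\le b\}$ with $b=1/(2d)$. Put $\lambda=1/(4d)$. Every point of the set satisfies
$$\|u\|^2+\lambda(u_1+1)(u_1-b)\le1 .$$
Completing the square shows that the set lies in the ellipsoid
$$(1+\lambda)\Big(u_1+\frac{\lambda(1-b)}{2(1+\lambda)}\Big)^2+\sum_{i\ge2}u_i^2\le1+\lambda b+\frac{\lambda^2}4 .$$
The logarithm of its volume divided by $\operatorname{vol}\mathbb B$ is at most
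$$\frac d2\Big(\lambda b+\frac{\lambda^2}4\Big)-\frac12\log(1+\lambda)\le\frac\lambda2\Big(\frac12+\frac1{16}-\frac78\Big)\le-\frac1{32d}.\qquad■$$

### A.2. Proof of Lemma 3

Let $y=r_t(u)/64$, so that $|y|\le1/32$. In this range $e^{-y+y^2}\le1-y+2y^2$. By Lemma 1,
$$e^{-\phi_t(u)/64}\le1-\frac1{64}\Big(r_t(u)-\frac{r_t(u)^2}{32}\Big)\le1-\frac{\ell_t(x_t)-\ell_t(u)}{64}.$$
The loss $\ell_t$ is independent of the past. So the conditional expectation of the right side is at most $\exp\big(-(\Delta_t(x_t)-\Delta_t(u))/64\big)$. Iterating over the block shows that
$$\exp\Big(\frac1{64}\sum_{t\in I}\big(\Delta_t(x_t)-\Delta_t(u)-\phi_t(u)\big)\Big)$$
has expectation at most $1$. Markov's inequality completes the proof. ■
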